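# A Note on Smooth Approximation by Fuzzy Systems with Unknown Membership Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Additive fuzzy systems are known to approximate functions together with their derivatives. We show that the optimal rate can be reached without knowing the membership functions. For a target of Hölder smoothness $s$ on $[0,1]^N$, we construct a single base of $m$ rules that serves all products of exponentially decaying membership functions of Hölder smoothness $\tau$. Its error in derivatives of order $k<\min\{s,\tau\}$ is $O(m^{-(s-k)/N})$ whenever $s-k<N(\tau-k)$, and this order is best possible over the class. Outside that range the error is at most of order $m^{-(\tau-k)}$, up to logarithms. For $\tau\ge1$, this second exponent is proved to be exact in the worst case for weighted sum systems. For weighted average systems it is proved exact when $k=0$, or when the total firing strength has bounded relative derivatives.

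**Index Terms**—Approximation rates, derivatives, fuzzy systems, universal approximation.

## I. INTRODUCTION

Much of the confidence placed in fuzzy models rests on universal approximation theorems such as those of [2] and [3]. When a model is used to compute elasticities or sensitivities, its derivatives must also be accurate. Kreinovich *et al.* [4] showed that this can be achieved. Landajo, Río, and Pérez [1] proved that additive fuzzy systems approximate derivatives up to order $r$, uniformly on compact sets, for Gaussians and for every nonconstant compactly supported $C^r$ membership function.

Their theorem does not say how many rules are needed. This question is tied to another one. The shape of a fuzzy set is usually a matter of convention, and it affects the quality of a fitted model [5]. It is therefore natural to ask whether an economical rule base can remain accurate when the shape is changed.

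Optimal rates are available in related settings when the generating function is known. Mhaskar [6] treats infinitely differentiable generators, Kyriazis and Petrushev [7] treat decaying generators smoother than the target, and Hangelbroek and Ron [8] treat Gaussians. Recently, Fu and Wang [9] and Bi and Deng [10] obtained optimal rates for derivatives with particular smooth activations. All these constructions are fitted to the generator. Coefficients taken directly from the target are used in [11] and [12], under moment or Strang–Fix conditions on the generator. The mixture rates of [13] allow general kernels, but concern $L^p$ errors and targets of smoothness at most one.

In this paper the rule base is chosen before the membership functions, and no moment or Strang–Fix condition is imposed. Consider $N$ inputs, the product conjunction, a target of smoothness $s$, and exponentially decaying membership functions of smoothness $\tau$. For derivatives of order $k<\min\{s,\tau\}$ we obtain the convergence exponent

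$$\min\Big\{\frac{s-k}{N},\ \tau-k\Big\}.$$

There is no logarithmic loss when the first term is strictly smaller. For $N\ge2$, the optimal order is thus reached for targets considerably smoother than the membership functions. We prove that the first term cannot be improved over this class. For $\tau\ge1$ we prove the same for the second term, with an additional hypothesis for weighted averages when $k\ge1$.

The construction keeps the plan of [1], which is to smooth the target and then discretize. It adds three known devices: extrapolation over kernel widths [14], Frolov's lattices [15], and an uneven distribution of terms among scales, as in [8]. The second lower bound adapts Bakhvalov's fooling functions [16] to quotients.

Section II fixes the notation and Section III states the results. Section IV gives two illustrations, and Section V lists open questions. All proofs are in the Appendix.

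## II. BASIC NOTIONS

Let $K=[0,1]^N$, let $X=(x_1,\dots,x_N)$, and put

$$\|g\|_k=\max_{|\alpha|\le k}\ \sup_{X\in K}|D^\alpha g(X)|.$$

Other cubes reduce to $K$ by scaling. The supremum norm on the whole space is $\|\cdot\|_\infty$.

Write $s=q+\theta$, with $q$ a nonnegative integer and $0<\theta\le1$. The norm of $g$ in $\mathrm{Lip}^s$ is the largest of the suprema of $|D^\alpha g|$ for $|\alpha|\le q$ and the $\theta$-Hölder constants of $D^\alpha g$ for $|\alpha|=q$. The unit ball of $\mathrm{Lip}^s(\mathbb R^N)$ is denoted by $F^s$. For a function of one variable, let

$$[u]_\tau=\sup_{t\in\mathbb R}e^{|t|}\,\|u\|_{\mathrm{Lip}^\tau([t-1,t+1])}.$$

Our membership functions form the class

$$\mathcal T(\tau,B)=\Big\{T:\mathbb R\to[0,1]\ :\ [T]_\tau\le B,\ \int T\ge 1/B\Big\}.$$

Let $\mathcal W(\tau,B)$ consist of the products $W(z)=T_1(z_1)\cdots T_N(z_N)$ with $T_i\in\mathcal T(\tau,B)$. The factors may differ.

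A *rule base* $\mathcal R$ is a finite list of weights $a_j>0$, centers $\mu_{ij}$, widths $\sigma_{ij}>0$, and real consequents $\beta_j$. It does not specify $W$. With $z_j(X)=((x_i-\mu_{ij})/\sigma_{ij})_{i=1}^N$, put

$$P_W(X)=\sum_j a_j\beta_jW(z_j(X)),\qquad Q_W(X)=\sum_j a_jW(z_j(X)).$$

The *weighted average* and *weighted sum* outputs are

$$A_W=P_W/Q_W,\qquad \tilde A_W=P_W\Big/\int W.$$

The error of $A_W$ is taken to be infinite if $Q_W$ vanishes somewhere on $K$. Define

$$e_k(f,\mathcal R)=\sup_{W\in\mathcal W(\tau,B)\cap C^k}\|f-A_W\|_k,\qquad E_k(m)=\sup_{f\in F^s}\ \inf_{\mathcal R}\ e_k(f,\mathcal R),$$

where $\mathcal R$ has at most $m$ rules. Replacing $A_W$ by $\tilde A_W$ defines $\tilde e_k$ and $\tilde E_k$.

Finally, for $\gamma>0$ and $\kappa=4k+7N\gamma+N$, let

$$\varepsilon_k(m;\gamma)=\begin{cases}m^{-(s-k)/N},& s-k<N\gamma,\\ m^{-\gamma}(\log m)^{\kappa},& s-k\ge N\gamma.\end{cases}$$

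Positive constants $c,C$ never depend on $m$, on $f$, or on the rule base.

## III. MAIN RESULTS

### A. One Rule Base for a Whole Class of Membership Functions

**Theorem 1:** Let $s>0$. For every $f\in F^s$ and every $m\ge m_1(N)$ there is a rule base $\mathcal R_m(f)$, with at most $m$ rules, having the following properties.

1. Its weights, centers, and widths depend only on $N,s,m$. The widths are at least $c(N)m^{-1/N}$. The consequents are linear in $f$ and bounded by $C(N,s)$.
2. Let $\tau,B>0$ and $m\ge m_0(N,s,\tau,B)$. For every $W\in\mathcal W(\tau,B)$ and every integer $0\le k<\min\{s,\tau\}$,

$$\|f-A_W\|_k+\|f-\tilde A_W\|_k+\Big\|Q_W-\int W\Big\|_k\le C\,\varepsilon_k(m;\tau-k),\tag{1}$$

where $C=C(N,s,\tau,B)$.

**Proof:** See Appendix.

The rule base does not depend on $W$, $\tau$, $B$, or $k$.

### B. Lower Bounds

The order $m^{-(s-k)/N}$ is known to be optimal for methods whose parameters depend continuously on the target [17]. For piecewise polynomial membership functions no such restriction is needed, and knowing the shape does not help.

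**Theorem 2:** Let $0\le k<s$ be an integer. Let $T:\mathbb R\to[0,1]$ be a nonzero compactly supported $C^k$ function with finitely many polynomial pieces, and let $W(z)=\prod_iT(z_i)$. For each $m\ge1$ there is $f\in F^s$ such that every rule base with at most $m$ rules satisfies

$$\min\{\|f-A_W\|_k,\ \|f-\tilde A_W\|_k\}\ge c\,m^{-(s-k)/N}.$$

**Proof:** See Appendix.

The second obstruction comes from uncertainty about the shape, and it already appears for monomials.

**Theorem 3:** Let $\tau\ge1$, $B\ge B_0(\tau)$, and let $0\le k\le\tau$ be an integer. Let $f(X)=x_1^{\max\{k,1\}}$, and let $\mathcal R$ have at most $m$ rules.

1. We have $\tilde e_k(f,\mathcal R)\ge c\,m^{-(\tau-k)}$.
2. If $k=0$, then $e_0(f,\mathcal R)\ge c\,m^{-\tau}$.
3. Let $k\ge1$ and $\Lambda\ge1$. Suppose that either
   - (a) all widths are at least $1/\Lambda$, or
   - (b) $|D^\alpha Q_W|\le\Lambda^{|\alpha|}Q_W$ on $K$ for all $|\alpha|\le k$ and all $W\in\mathcal W(\tau,B)\cap C^k$.

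   Then, with $c$ independent of $\Lambda$,
   $$\max_{0\le q\le k}\Lambda^{k-q}e_q(f,\mathcal R)\ge c\,m^{-(\tau-k)}.$$

**Proof:** See Appendix.

**Corollary 1:** Let $\tau\ge1$, let $B$ be sufficiently large in terms of $\tau$, and let $0\le k<\min\{s,\tau\}$ be an integer. The following hold for large $m$.

1. If $s-k<N(\tau-k)$, both $E_k(m)$ and $\tilde E_k(m)$ have exact order $m^{-(s-k)/N}$.
2. Otherwise,
   $$c\,m^{-(\tau-k)}\le\tilde E_k(m)\le C\,m^{-(\tau-k)}(\log m)^{C}.$$
   The same bounds hold for $E_k(m)$ when $k=0$. They hold for $k\ge1$ if the infimum is restricted to rule bases satisfying (b) with a fixed $\Lambda\ge1$.

**Proof:** See Appendix.

Condition (a) gives a further sharpness statement. Under the hypotheses of Theorem 3, rule bases with widths at least $cm^{-1/N}$ can achieve $e_q=O(m^{-(s-q)/N})$ for all $q\le k$ only if $s-k\le N(\tau-k)$.

### C. Other Conjunction Operators

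The conjunction may also be changed after the rules have been fixed.

**Corollary 2:** The same rule bases $\mathcal R_m(f)$ have the following properties for large $m$.

1. (Smooth conjunctions) Let $\Theta(u)=u_1\cdots u_N\,\vartheta(u)$, where $\vartheta$ is positive and $C^\infty$ near $[0,1]^N$. Then (1) holds for $W(z)=\Theta(T_1(z_1),\dots,T_N(z_N))$, with $T_i\in\mathcal T(\tau,B)$ and $k<\min\{s,\tau\}$. The constants now also depend on $\vartheta$.
2. (Minimum) Let $W(z)=\min_iT_i(z_i)$, with continuous, compactly supported triangular or trapezoidal $T_i$. If $1<s<2$, then $\|f-A_W\|_1\le Cm^{-(s-1)/N}$. Here gradients are taken almost everywhere, and the constants depend on $W$.

**Proof:** See Appendix.

The first case includes the Einstein product and the Hamacher products with positive parameter. The second concerns nonsmooth systems excluded in [1].

### D. Realistic Membership Functions

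Two compactly supported shapes are proposed in [1]:

$$T(z)=(1-z^2)_+^{\rho+1},\qquad T(z)=e^{-1/(1-z^2)}\mathbf 1_{\{|z|<1\}}.\tag{2}$$

The first belongs to $\mathcal T(\rho+1,B)$ for some $B$. The second and the Gaussian are admissible for every $\tau$, so they give the order $m^{-(s-k)/N}$ for all $k<s$.

**Remark 1:** For a nonconstant compactly supported membership function $T\in C^r$ with $r\ge1$, Theorem 1 applies with $\tau=r$. It reaches derivatives of order $r$ as soon as $T^{(r)}$ is Hölder continuous, as happens in (2).

**Remark 2:** If $T^{(r)}$ is merely continuous, we claim no rate at order $r$. Theorem 3 with $k=\tau=r$ shows that weighted sums then cannot even converge uniformly over the class. For an individual $T$, our construction still yields the approximation on compact sets proved in [1]: keep the number of levels fixed, refine the lattices until the Riemann sums converge, and then increase the number of levels.

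## IV. SOME APPLICATIONS

The following illustrations are asymptotic consequences of Theorem 1. No numerical experiments are reported.

**Example 1) Elasticities:** Consider the production function $f=2x_1^{0.3}x_2^{0.7}$ used in [1], restricted to $[1,10]^2$, and construct the rules with $s=6$. Since $f\ge2$, the error in the elasticities $x_iD_if/f$ is at most a constant times the error in $f$ and its gradient, once the latter is small. Up to logarithms, it is $O(m^{-1})$ for the polynomial shape in (2) with $\rho=1$, and $O(m^{-2})$ with $\rho=2$. It is $O(m^{-5/2})$ for $\rho\ge3$ and for Gaussians. No parameter is refitted between these cases.

**Example 2) Time Series with Many Lags:** Suppose that the transition function of a series depends on $N=10$ lags, and that its gradient is needed to study sensitivity to initial conditions. The shape $(1-z^2)_+^2$ is not twice differentiable. Nevertheless, it gives the gradient error $O(m^{-(s-1)/10})$ throughout $1<s<11$. By Theorem 2, no tuning of the parameters improves this order over $F^s$.

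## V. CONCLUDING REMARKS

For product systems in the range $s-k<N(\tau-k)$, the optimal order of smooth approximation requires no knowledge of the membership functions.

Three questions remain open here. The first is whether hypotheses (a) and (b) can be removed for weighted averages. The second is the correct logarithmic factor outside the above range. The third is whether Theorem 3 persists when all inputs must share one shape, since its proof perturbs only one factor of $W$.

## APPENDIX

We use three standard facts. The *spectrum* of a function is the support of its Fourier transform.

*Bernstein's inequality.* If $g$ is bounded with spectrum in $\{|\xi|\le R\}$, then $\|z\cdot\nabla g\|_\infty\le R|z|\,\|g\|_\infty$.

*Dyadic decomposition.* Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\varphi_n=2^{nN}\varphi(2^n\cdot)$ and

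$$g^{[0]}=g*\varphi_0,\qquad g^{[n]}=g*(\varphi_n-\varphi_{n-1})\quad(n\ge1).$$

Then $g^{[n]}$ has spectrum in $\{|\xi|\le2^{n+1}\}$, and $g=\sum_ng^{[n]}$ for bounded uniformly continuous $g$. All moments of $\varphi_n-\varphi_{n-1}$ vanish, so Taylor's formula gives $\|f^{[n]}\|_\infty\le C2^{-ns}$ for $f\in F^s$. We use the same notation in one variable.

*Frolov's lattice* [15]. There is a lattice $\Gamma\subset\mathbb R^N$ of covolume one whose dual $\Gamma^*=\{\xi:\xi\cdot\Gamma\subset2\pi\mathbb Z\}$ satisfies

$$|\xi_1\cdots\xi_N|\ge c_\Gamma>0\qquad(0\ne\xi\in\Gamma^*).\tag{3}$$

One may take for $\Gamma^*$ a multiple of the canonical embedding of the integers of a totally real field of degree $N$.

Let $L_0=\min_{p\ge1}2^{p-1}p^{-7}>0$. For $L\ge L_0$, a unit cube contains at most $CL^N$ points of any translate of $\Gamma/L$. We call this the *counting bound*. Write

$$\mathcal E_L(F)=\sup_{y\in\mathbb R^N}\Big|L^{-N}\sum_{z\in y+\Gamma/L}F(z)-\int F\Big|.$$

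Let $\mathcal G$ be the set of functions with $\|G\|_\infty\le1$ and spectrum in $\{|\xi|\le6\}$. We need the following version of Frolov's estimate.

**Lemma 1:** For $\gamma>0$, $L\ge L_0$, $G\in\mathcal G$, and complex-valued $u_i$,

$$\mathcal E_L\Big(G(z)\prod_iu_i(z_i)\Big)\le C\,L^{-N\gamma}\log^{N-1}(2+L)\prod_i[u_i]_\gamma.$$

**Proof:** Assume $[u_i]_\gamma\le1$. Expand $u_i(t-v)$ at $t$ to degree $\lceil\gamma\rceil-1$. The remainder is at most

$$C|v|^\gamma(1+|v|)^2(1+|t|)^{-2}.$$

For $|v|\le1$ this is Taylor's estimate. For $|v|>1$, bound each term separately and use $1+|t|\le(1+|t-v|)(1+|v|)$. The vanishing moments now give

$$|u_i^{[n]}(t)|\le C2^{-n\gamma}(1+|t|)^{-2},$$

and for $n=0$ this follows directly from the decay of $u_i$.

For $\mathbf n=(n_1,\dots,n_N)$, put $F_{\mathbf n}=G\prod_iu_i^{[n_i]}$ and $|\mathbf n|=\sum_in_i$. The counting bound gives $\mathcal E_L(F_{\mathbf n})\le C2^{-|\mathbf n|\gamma}$. It also justifies summing over $\mathbf n$ term by term.

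The spectrum of $F_{\mathbf n}$ lies in the box $|\xi_i|\le2^{n_i+3}$. If $2^{|\mathbf n|+3N}<c_\Gamma L^N$, then by (3) this box contains no nonzero point of $L\Gamma^*$. The normalized lattice sum is a continuous periodic function of $y$ with Fourier coefficients $\hat F_{\mathbf n}(\xi)$, $\xi\in L\Gamma^*$. Hence it is constant, and $\mathcal E_L(F_{\mathbf n})=0$.

There are at most $(\nu+1)^{N-1}$ indices with $|\mathbf n|=\nu$. Summing $C(\nu+1)^{N-1}2^{-\nu\gamma}$ over those $\nu\ge0$ with $2^{\nu+3N}\ge c_\Gamma L^N$ proves the lemma. Q.E.D.

**Construction of $\mathcal R_m(f)$:** Fix an integer $J\ge0$. For each level $n=0,\dots,J$, write $p=J+1-n$. For $l=0,\dots,p$, define

$$h_n=2^{-J}p^3,\qquad t_l=1+p^{-2}-\cos(l\pi/p),$$

$$\sigma_{nl}=2^{-n}p^{-2}t_l,\qquad \lambda_{nl}=\prod_{l'\ne l}\frac{t_{l'}}{t_{l'}-t_l}.$$

The $\lambda_{nl}$ are the Lagrange weights for evaluating a polynomial of degree at most $p$ at zero. They sum to one and have signs $(-1)^l$. Apply them to $\mathcal C_p(1+p^{-2}-t)$, where $\mathcal C_p$ is the Chebyshev polynomial. Its value at $t_l$ is $(-1)^l$, so

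$$1\le\sum_l|\lambda_{nl}|=\mathcal C_p(1+p^{-2})\le\cosh\sqrt2<3.\tag{4}$$

Put $L_{nl}=\sigma_{nl}/h_n$. Since $p^{-2}\le t_l\le3$,

$$2^{-n}p^{-4}\le\sigma_{nl}\le3\cdot2^{-n}p^{-2},\qquad L_0\le2^{p-1}p^{-7}\le L_{nl}\le3\cdot2^p.\tag{5}$$

Let $Z=\sum_{n,l}2^{-ns}|\lambda_{nl}|$, so that $1\le Z\le3/(1-2^{-s})$. For each $n$, $l$, and $\mu\in h_n\Gamma\cap[-1,2]^N$, introduce a rule with center $\mu$, all widths equal to $\sigma_{nl}$, and

$$a=Z^{-1}2^{-ns}|\lambda_{nl}|L_{nl}^{-N},\qquad \beta=(-1)^lZ\,2^{ns}f^{[n]}(\mu).\tag{6}$$

Since $1/h_n\ge L_0$, the number of rules is at most

$$C2^{NJ}\sum_{p\ge1}(p+1)p^{-3N}\le m_1(N)\,2^{NJ}.$$

Choose the largest $J$ with $m_1(N)2^{NJ}\le m$. Then $2^J$ is comparable to $m^{1/N}$.

The accuracy of this rule base is described by a general result.

**Proposition A:** Let $f\in F^s$, let $0\le k<s$ be an integer, and let $\gamma,H>0$. Let $W\ge0$ be $C^k$ or, if $k=1$, continuous with finitely many affine pieces. Suppose that $\int W\ge1/H$ and that, for all $|\alpha|\le k$, $G\in\mathcal G$, and $L\ge L_0$,

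$$|D^\alpha W(z)|\le He^{-|z|},\qquad \mathcal E_L(G\,D^\alpha W)\le HL^{-N\gamma}\log^{N-1}(2+L).\tag{7}$$

Then, for $\mathcal R_m(f)$ and $m\ge m_0$, the left side of (1) is at most $C\varepsilon_k(m;\gamma)$. Here $m_0$ and $C$ depend only on $N,s,\gamma,H$. In the piecewise affine case, first derivatives of $W$ are set to zero on the boundaries of the pieces, and the conclusion holds almost everywhere.

**Proof:** For a bounded real $g$ with spectrum in $\{|\xi|\le2^{n+1}\}$, put

$$R_{nl}g(X)=L_{nl}^{-N}\sum_{\mu\in h_n\Gamma\cap[-1,2]^N}g(\mu)\,W\Big(\frac{X-\mu}{\sigma_{nl}}\Big),$$

$$I_{nl}g(X)=\int g(X-\sigma_{nl}z)W(z)\,dz.$$

In the first two steps we normalize $\|g\|_\infty\le1$.

1) *Discretization.* Fix $X\in K$, write $\sigma=\sigma_{nl}$ and $L=L_{nl}$, and let $G(z)=g(X-\sigma z)$. By (5), $G\in\mathcal G$. For $|\alpha|\le k$,

$$\sigma^{|\alpha|}D^\alpha I_{nl}g(X)=\int G\,D^\alpha W.$$

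The quantity $\sigma^{|\alpha|}D^\alpha R_{nl}g(X)$ is the corresponding normalized sum over $X/\sigma+\Gamma/L$, with the centers outside $[-1,2]^N$ omitted. Omitted points have $|z|\ge1/\sigma\ge p^2/3$. By (7) and the counting bound, they contribute at most $Ce^{-p^2/6}$. Thus (5) and (7) give

$$\|R_{nl}g-I_{nl}g\|_k\le C\,2^{nk}p^{\kappa-1}2^{-pN\gamma}.\tag{8}$$

2) *Extrapolation.* Fix $X$ and $z$, and let $\phi(t)=D^\alpha g(X-tz)$. Bernstein's inequality gives

$$\|\phi^{(p+1)}\|_\infty\le2^{(n+1)k}(2^{n+1}|z|)^{p+1}.$$

Scaling the nodes does not change the Lagrange weights at zero. The interpolation remainder at the nodes $\sigma_{nl}$ therefore yields

$$\Big|\phi(0)-\sum_l\lambda_{nl}\phi(\sigma_{nl})\Big|\le2^{(n+1)k}\frac{(6|z|/p^2)^{p+1}}{(p+1)!}.$$

Multiply by $W(z)$ and integrate, using $\int|z|^{p+1}e^{-|z|}dz=C(N)(p+N)!$. We obtain

$$\Big\|\sum_l\lambda_{nl}I_{nl}g-g\int W\Big\|_k\le C2^{nk}p^{N-1}(6/p^2)^{p+1}\le C2^{nk}2^{-pN\gamma}.\tag{9}$$

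3) *Summation.* By (6),

$$P_W=\sum_{n,l}\lambda_{nl}R_{nl}f^{[n]},\qquad Q_W=Z^{-1}\sum_{n,l}2^{-ns}|\lambda_{nl}|R_{nl}1.$$

We have $I_{nl}1=\int W$, and Bernstein's inequality gives $\sum_{n>J}\|f^{[n]}\|_k\le C2^{-J(s-k)}$. Together with (4), (8), and (9), this shows that

$$\Big\|P_W-f\int W\Big\|_k+\Big\|Q_W-\int W\Big\|_k\le C2^{-J(s-k)}\Big(1+\sum_{p=1}^{J+1}p^{\kappa-1}2^{p(s-k-N\gamma)}\Big).$$

If $s-k<N\gamma$, the sum is bounded independently of $J$. Otherwise the right side is at most $C(J+1)^\kappa2^{-JN\gamma}$. In both cases it is at most $C\varepsilon_k(m;\gamma)$.

4) *Division.* The bound for $\tilde A_W$ follows at once. For large $m$ we have $Q_W\ge1/(2H)$ on $K$ and $\|1/Q_W\|_k\le C$. Since $\|f\|_k\le1$, Leibniz's rule applied to $A_W-f=(P_W-fQ_W)/Q_W$ completes the proof. Q.E.D.

**Proof of Theorem 1:** The first assertion follows from (5), (6), and $\|f^{[n]}\|_\infty\le C2^{-ns}$. In particular, $\sigma_{nl}\ge L_0h_n\ge L_02^{-J}$.

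For $q\le k<\tau$ we have $[T_i^{(q)}]_{\tau-k}\le CB$. Hence Lemma 1 gives (7) with $\gamma=\tau-k$, uniformly over $\mathcal W(\tau,B)$. Also $\int W\ge B^{-N}$. Proposition A now gives (1). Q.E.D.

**Proof of Theorem 2:** Let $T$ have $b$ breakpoints and degree at most $d$ between them. Let $n$ be the least integer with $n^N>b^Nm$. Put $\nu=d+k+1$, $h=1/(n\nu)$, and

$$f(X)=c_1h^s\prod_i\cos(\pi x_i/h),$$

where $c_1=c_1(N,s)>0$ is small enough that $f\in F^s$. Write either output as $A=P_W/Q$, with $Q=Q_W$ or $Q=\int W$. We may assume $Q>0$ on $K$.

1) Call $X$ a *vertex* of rule $j$ if every coordinate of $z_j(X)$ is a breakpoint. There are at most $b^Nm$ vertices. Thus one of the $n^N$ open subcubes of side $1/n$, say $K'$, contains none.

The vertices of a rule form a Cartesian product. Each rule therefore has a coordinate in which its factor is a single polynomial on the closure of $K'$.

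2) Let $\Pi$ be the Taylor polynomial of degree $k-1$ of $A-f$ at a corner of $K'$, with $\Pi=0$ if $k=0$. On the closure of $K'$,

$$|A-\Pi-f|\le C\|A-f\|_k\,h^k.$$

Suppose that the right side is less than $c_1h^s$. Then $P_W-\Pi Q=Q(A-\Pi)$ has strictly alternating signs on the $(\nu+1)^N$ points of $h\mathbb Z^N$ in that closed cube. Its mixed difference $\Delta_1^\nu\cdots\Delta_N^\nu$ with step $h$ is a sum of nonzero terms of one sign, so it does not vanish.

3) By step 1, $P_W-\Pi Q$ is a sum of terms, each of which is a polynomial of degree less than $\nu$ in at least one coordinate. The mixed difference annihilates every such term, which is a contradiction. Hence $\|A-f\|_k\ge ch^{s-k}\ge cm^{-(s-k)/N}$. Q.E.D.

Theorem 3 requires a membership function with a derivative that vanishes at prescribed places.

**Lemma 2:** Let $1\le r\le\tau$ be an integer. Let $\Omega$ be a union of at most $m$ closed intervals, possibly points, whose lengths sum to at most $1/4$. There is a nonnegative $S\in C^\infty$, supported in $[-3,2r+1]$, such that

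$$S\ge1\text{ on }[-1,1],\qquad S^{(r)}=0\text{ on }\Omega,$$

$$\max_{q\le r}\|S^{(q)}\|_\infty\le C,\qquad [S]_\tau\le Cm^{\tau-r},$$

where $C=C(\tau)$.

**Proof:** Let $I_0=[-3,-2]$ and $I_\nu=[2\nu,2\nu+1]$ for $1\le\nu\le r$. Divide each $I_\nu$ into $4m$ equal open cells. An interval of length $\ell$ meets at most $4m\ell+2$ of them. Thus at least $m$ cells in each $I_\nu$ miss $\Omega$. Let $y_{\nu1},\dots,y_{\nu m}$ be the midpoints of $m$ such cells.

For $1\le b\le m$, consider the B-spline

$$M_b(z)=r\sum_{\nu=0}^r\frac{(z-y_{\nu b})_+^{r-1}}{\prod_{\nu'\ne\nu}(y_{\nu'b}-y_{\nu b})}.$$

It is nonnegative and supported in $[y_{0b},y_{rb}]$ [18, Ch. 5]. On $[-3/2,3/2]$ only its first term is nonzero, so $M_b\ge c_2(r)>0$ there. Its $r$th distributional derivative consists of uniformly bounded point masses at the knots.

Let $\omega$ be a smooth probability density supported in $(-1/8,1/8)$, and let $\omega_m=m\,\omega(m\,\cdot)$. Put

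$$S=\frac1{c_2m}\sum_{b=1}^mM_b*\omega_m.$$

This function has the required support and is at least one on $[-1,1]$. Its $r$th derivative is a sum of bumps of bounded height, one in each selected cell, so it vanishes on $\Omega$. It also follows that $\|S^{(q)}\|_\infty\le C_qm^{\max\{q-r,0\}}$ for every $q$. Interpolating between consecutive derivatives gives the Hölder bound. Q.E.D.

**Proof of Theorem 3:** Let $r=\max\{k,1\}$.

1) *Reduction to one variable.* In each case below we fix a smooth $U:\mathbb R\to[0,1/2]$ and take $T_2=\dots=T_N=U$. Restrict to $X=(t,0,\dots,0)$. As functions of the first factor $T$, the numerator and denominator become

$$P_T(t)=\sum_ja_j'\beta_jT(\zeta_j(t)),\qquad Q_T(t)=\sum_ja_j'T(\zeta_j(t)),$$

where $a_j'\ge0$ and $\zeta_j(t)=(t-\mu_{1j})/\sigma_{1j}$. For weighted sums, let $Q_T$ denote instead the constant $\int W$, read $\tilde e$ for $e$, and take $\Lambda=1$. In both cases $Q_T$ is linear and monotone in $T$. We may assume $Q_U>0$, and we write $A_T=P_T/Q_T$.

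We shall find a smooth $S\ge U$ with $[S]_\tau\le C_2m^{\tau-r}$, where $C_2\ge1$. Put

$$\delta=m^{r-\tau}/(2C_2)\le1,\qquad V=U+\delta S.$$

Both $U$ and $V$ belong to $\mathcal T(\tau,B)$ once $B\ge\max\{[U]_\tau+1,\,1/\int U\}$. This determines $B_0$.

2) *The case $k=0$.* Take $U\ne0$ supported in $[-1,1]$, and let $\ell=1/(48m)$. By Fubini's theorem,

$$\int_{\mathbb R}\big|\zeta_j([t,t+\ell])\cap[-3,3]\big|\,dt=6\ell.$$

Averaging over $t\in[0,1/2]$ gives an interval $I\subset[0,1]$ of length $\ell$ for which the lengths of the sets $\zeta_j(I)\cap[-3,3]$ sum to at most $1/4$. Apply Lemma 2 to their union.

Every $S(\zeta_j(t))$ is constant on $I$, so $P_S/Q_S$ equals a constant $b$ there. On $I$,

$$A_V-A_U=\frac{\delta Q_S}{Q_U+\delta Q_S}\,(b-A_U).$$

The fraction is at least $\delta/2$, because $Q_S\ge Q_U$. Since $|A_V-A_U|\le2e_0$ and $|A_U(t)-t|\le e_0$, we get $|b-t|\le5e_0/\delta$ throughout $I$. Thus $e_0\ge\delta\ell/10\ge cm^{-\tau}$.

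3) *The case $k\ge1$.* Take $U(z)=1/(e^z+e^{-z})$. For each $n\in\mathbb Z$, obtain $S_n$ from Lemma 2 with $\Omega=\{\zeta_j(0)-n\}_j$, and put

$$S(z)=\sum_{n\in\mathbb Z}e^{-|n|}S_n(z-n).$$

Then $S(z)\ge e^{-|z|}\ge U(z)$ and $[S]_\tau\le Cm^{\tau-k}$. Moreover, $S^{(k)}(\zeta_j(0))=0$ for every $j$. Hence

$$P_V^{(k)}(0)=P_U^{(k)}(0),\qquad Q_V(0)\ge(1+\delta)Q_U(0).\tag{10}$$

For $q\le k$, both $|U^{(q)}|$ and $|S^{(q)}|$ are at most $CU$. Under (a) or (b), and trivially for weighted sums, it follows that $|Q_T^{(q)}(0)|\le C\Lambda^qQ_T(0)$ for $T\in\{U,V\}$.

Apply Leibniz's rule to $P_T=A_TQ_T$. Since $f=t^k$,

$$\Big|\frac{P_T^{(k)}(0)}{Q_T(0)}-k!\Big|\le\eta,\qquad \eta=C\max_{q\le k}\Lambda^{k-q}e_q.$$

If $\eta\ge1$, the claim holds. Otherwise (10) gives $(1+\delta)(k!-\eta)\le k!+\eta$, and so $\eta\ge\delta/3\ge cm^{-(\tau-k)}$. Q.E.D.

**Proof of Corollary 1:** Theorem 1 gives the upper bounds. By (1), its rule bases satisfy (b) with $\Lambda=1$ for large $m$.

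For the first lower bound, apply Theorem 2 to the polynomial shape in (2) with $\rho=\lceil\tau\rceil$. This shape lies in $\mathcal T(\tau,B)$ for large $B$. For the second, apply Theorem 3. A fixed positive multiple of its monomial extends from $K$ to an element of $F^s$, and scaling the target and the consequents scales the errors by the same factor. Q.E.D.

**Proof of Corollary 2:**

1) Extend $\vartheta$ from $[0,1]^N$ to a smooth $2\pi$-periodic function. Its Fourier coefficients $c_\nu$ decay faster than any power, and

$$W(z)=\sum_{\nu\in\mathbb Z^N}c_\nu\prod_iT_i(z_i)e^{\mathrm i\nu_iT_i(z_i)}.$$

The chain and product rules give $[T_ie^{\mathrm i\nu_iT_i}]_\tau\le C(1+|\nu_i|)^{\tau+1}$. Applying Lemma 1 term by term proves (7) with $\gamma=\tau-k$. Since $\int W\ge B^{-N}\min_{[0,1]^N}\vartheta$, Proposition A applies.

2) Here $W$ is continuous, has positive integral, and is affine on each of finitely many polytopes covering its compact support. For $|\alpha|\le1$ and $G\in\mathcal G$, Bernstein's inequality shows that $G\,D^\alpha W$ is uniformly bounded, and uniformly Lipschitz inside each polytope.

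Compare the lattice sum with the integral cell by cell. Cells meeting the boundaries of the polytopes have total volume $O(1/L)$. On each remaining cell in the support, the oscillation is $O(1/L)$. Hence (7) holds with $k=1$ and $\gamma=1/N$, and Proposition A gives the claim. Q.E.D.

## REFERENCES

[1] M. Landajo, M. J. Río, and R. Pérez, "A note on smooth approximation capabilities of fuzzy systems," *IEEE Trans. Fuzzy Syst.*, vol. 9, 2001.

[2] L.-X. Wang and J. M. Mendel, "Fuzzy basis functions, universal approximation, and orthogonal least-squares learning," *IEEE Trans. Neural Networks*, vol. 3, 1992.

[3] B. Kosko, "Fuzzy systems as universal approximators," *IEEE Trans. Comput.*, vol. 43, 1994.

[4] V. Kreinovich, H. T. Nguyen, and Y. Yam, "Fuzzy systems are universal approximators for a smooth function and its derivatives," *Int. J. Intell. Syst.*, vol. 15, pp. 565–574, 2000.

[5] S. Mitaim and B. Kosko, "The shape of fuzzy sets in adaptive function approximation," *IEEE Trans. Fuzzy Syst.*, vol. 9, 2001.

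[6] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Comput.*, vol. 8, 1996.

[7] G. Kyriazis and P. Petrushev, "New bases for Triebel–Lizorkin and Besov spaces," *Trans. Amer. Math. Soc.*, vol. 354, pp. 749–776, 2002.

[8] T. Hangelbroek and A. Ron, "Nonlinear approximation using Gaussian kernels," *J. Funct. Anal.*, vol. 259, 2010.

[9] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," arXiv:2608.19797, 2026.

[10] R. Bi and W. Deng, "Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation," arXiv:2610.09338, 2026.

[11] V. Maz'ya and G. Schmidt, *Approximate Approximations*. Providence, RI: Amer. Math. Soc., 2007.

[12] H.-Q. Bui and R. S. Laugesen, "Sobolev spaces and approximation by affine spanning systems," *Math. Ann.*, vol. 341, 2008.

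[13] H. D. Nguyen, T. Nguyen, J. Westerhout, and X. Guo, "Approximation rates for finite mixtures of location-scale models and fast least-squares estimators," arXiv:2508.10612, 2025.

[14] W. R. Schucany and J. P. Sommers, "Improvement of kernel type density estimators," *J. Amer. Statist. Assoc.*, vol. 72, 1977.

[15] K. K. Frolov, "Upper error bounds for quadrature formulas on function classes," *Dokl. Akad. Nauk SSSR*, vol. 231, 1976.

[16] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," *J. Complexity*, vol. 31, 2015 (Russian original, 1959).

[17] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, pp. 469–478, 1989.

[18] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Berlin: Springer, 1993.
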